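\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\DeclareMathOperator{\tr}{tr}

\title{Perturbation bounds with optimal H\"older exponents for the matrix
equation $X+A^*\widehat{X}^{-1}A=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be an $n\times n$ positive definite matrix, let $A$ be an $mn\times n$
matrix, and put $\widehat X=I_m\otimes X$. We bound the perturbation of the
maximal positive definite solution $X_L$ of $X+A^*\widehat X^{-1}A=Q$ without a
contraction hypothesis, so that the critical case is included. If the original
and the perturbed equation both have positive definite solutions, then the
relative error is at most $\omega/(1-2\omega)$ whenever $\omega\le\frac14$. Here
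$\omega=\kappa^{1-2^{1-n}}\delta^{2^{-n}}$ for $m\ge2$ and
$\omega=2n(\kappa^{n-1}\delta)^{1/(2n)}$ for $m=1$, where $\delta$ is the size of
the perturbation relative to $X_L$ and $\kappa=\rho(X_L^{-1}Q)$. Both exponents
of $\delta$ are optimal, and for $m\ge2$ so is the leading constant as
$\kappa\to\infty$. We also prove the spectral characterization of $X_L$
conjectured by Hasanov. For noncritical equations we give a bound in any
unitarily invariant norm that applies whenever Hasanov's main bound does and
never exceeds it.

\bigskip
\noindent Keywords: Nonlinear matrix equation; Maximal solution; Perturbation
bounds; Critical case; H\"older continuity.

\bigskip
\noindent AMS Subject Classification: 15A24; 15A45; 47H14
\end{abstract}

\section{Introduction}

The subject of this paper is the sensitivity of the matrix equation
\begin{equation}\label{eq1}
  X+A^*\widehat X^{-1}A=Q ,
\end{equation}
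in which $Q$ is positive definite of order $n$, the matrix $A$ has size
$mn\times n$, and $\widehat X=I_m\otimes X$. In terms of the $n\times n$ blocks
$A_1,\dots,A_m$ of $A$, the equation reads
\[
  X+\sum_{i=1}^m A_i^*X^{-1}A_i=Q .
\]
If it has positive definite solutions, then one of them is the largest. This is
the maximal solution $X_L$. It satisfies (Hasanov and Hakkaev \cite{HH})
\begin{equation}\label{rho}
  \rho\Big(\sum_{i=1}^m (X_L^{-1}A_i)^T\otimes(X_L^{-1}A_i)^*\Big)\le1 .
\end{equation}
We call Eq.~\eqref{eq1} \emph{critical} if equality holds in \eqref{rho}.

For $m=1$ the equation occurs in network theory, control and filtering, and its
solvability is well understood \cite{AMT,ERR}. Perturbation bounds for this case
were given by Xu \cite{Xu}, Sun and Xu \cite{SX}, and Hasanov and Ivanov
\cite{HI}. Long et al.\ \cite{LHZ} and He and Long \cite{HL} began the study of
the case $m\ge2$. A closely related equation describes tree-like stochastic
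processes \cite{BLM}.

For general $m$, Duan et al.\ \cite{DLL}, Yin et al.\ \cite{YWF}, and Hasanov and
Borisova \cite{HB} obtained perturbation bounds for sufficiently small $A$.
Konstantinov et al.\ \cite{KPPA} gave bounds involving the inverse of the
linearized equation. Hasanov \cite{H} found a simple bound $S_{err}$, which
requires $\|\widehat{X_L^{-1}}A\|<1$, and a rescaled variant of it. He also
conjectured \cite[Remark 2.5]{H} that no positive definite solution other than
$X_L$ satisfies \eqref{rho}. All of these bounds exclude critical equations. The
recent bound of Newton et al.\ \cite{NBS} for the discrete Riccati equation
likewise needs a stable closed loop.

Fractional exponents are known for related degenerate problems. Ran and Rodman
\cite{RR} studied the rate of stability of a fixed solution of a quadratic matrix
equation, a setting close to $m=1$. Sturm \cite{St} proved H\"older error bounds
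for linear matrix inequalities, with one square root for each step of facial
reduction. Nishijima et al.\ \cite{NLL} made his constants explicit in terms of
the data of that reduction. Esparza et al.\ \cite{EKL} and Stewart et al.\
\cite{SEY} found a similar accumulation of square roots for monotone polynomial
systems; the constants in \cite{SEY} depend on the smallest nonzero coefficient.
We take the idea of successive square roots from these works.

Our main result, Theorem~\ref{main}, applies to every solvable Eq.~\eqref{eq1}
and to every solvable perturbation of it below an explicit threshold. The only
quantity it needs from the equation, besides the dimensions, is
$\rho(X_L^{-1}Q)$. In particular, it involves no spectral gap and no information
on invariant subspaces, so it is uniform as the equation approaches and reaches
the critical case. Its exponent is $2^{-n}$ for $m\ge2$ and $1/(2n)$ for $m=1$,
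and neither can be increased. The proof also settles Hasanov's conjecture. For
noncritical equations we obtain in addition the exact radius of solvability and a
bound that is never larger than $S_{err}$.

Section~\ref{s2} contains the auxiliary results and the formulation of the
problem. The bounds are proved in Section~\ref{s3}. The examples of
Section~\ref{s4} establish their sharpness, and Section~\ref{s5} lists what
remains open.

We write $\mathcal H^n$ for the space of Hermitian matrices of order $n$, with the
Loewner order. The spectral radius, spectral norm and Frobenius norm are
$\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$. By $\|\cdot\|_U$ we mean a
unitarily invariant norm, given for all sizes by one symmetric gauge function and
normalized to agree with $\|\cdot\|$ on matrices of rank one. For $M>0$,
$Z\in\mathcal H^n$ and an $mn\times n$ matrix $E$, we put
\[
  |Z|_M=\|M^{-1/2}ZM^{-1/2}\|,\qquad |E|_M=\|\widehat M^{-1/2}EM^{-1/2}\| .
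\]
A linear map on $\mathcal H^n$ is \emph{positive} if it preserves positive
semidefiniteness. Its operator norm with respect to $\|\cdot\|$ is then attained
at the identity matrix $I$.

\section{Statement of the problem and preliminaries}\label{s2}

A pair $(A,Q)$ with $Q\in\mathcal H^n$ is \emph{solvable} if Eq.~\eqref{eq1} has
a positive definite solution. Its maximal solution is then denoted by $X_L(A,Q)$.
A \emph{subsolution} is a matrix $Y>0$ with $Y+A^*\widehat Y^{-1}A\le Q$ or,
equivalently,
\begin{equation}\label{lmi}
  \begin{pmatrix}Q-Y&A^*\\ A&\widehat Y\end{pmatrix}\ge0 .
\end{equation}
It is \emph{strict} if $Y+A^*\widehat Y^{-1}A<Q$.

With a positive definite solution $X$ we associate $C=\widehat X^{-1}A$, whose
blocks are $C_i=X^{-1}A_i$, and the positive maps
\[
  \Phi(Z)=C^*\widehat ZC=\sum_{i=1}^m C_i^*ZC_i,\qquad
  \Phi^*(Z)=\sum_{i=1}^m C_iZC_i^* .
\]
They are adjoint with respect to the trace inner product. The matrix of $\Phi$ is
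$\sum_i C_i^T\otimes C_i^*$, so \eqref{rho} says that $\rho(\Phi)\le1$ for
$X=X_L$. Unless another solution is named, $C$ and $\Phi$ refer to $X_L$.

Let $Y=X+Z>0$, $\tilde A=A+\Delta A$ and $E=\Delta A-\widehat ZC$. Then
$\tilde A=\widehat YC+E$, and expanding gives
\begin{equation}\label{id}
  Y+\tilde A^*\widehat Y^{-1}\tilde A-Q
  =Z-\Phi(Z)+C^*\Delta A+(\Delta A)^*C+E^*\widehat Y^{-1}E .
\end{equation}

For $M>0$, the substitution
\begin{equation}\label{cong}
  (A,Q,X)\mapsto
  \big(\widehat M^{-1/2}AM^{-1/2},\,M^{-1/2}QM^{-1/2},\,M^{-1/2}XM^{-1/2}\big)
\end{equation}
preserves solutions, subsolutions and their order, and it replaces $\Phi$ by a
similar map. Taking $M=X$ reduces a given solution to $I$. After this reduction
$C=A$ and $Q=I+C^*C$.

The first lemma collects facts that are essentially known; see \cite{HL} for the
existence of $X_L$ and \cite{HH} for \eqref{rho}. We include the short proofs.

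\begin{lem}\label{basic}
\begin{enumerate}
\item[(a)] If $(A,Q)$ has a subsolution, then it is solvable, and
$X_L(A,Q)\ge Y$ for every subsolution $Y$. In particular, $X_L(A,Q)$ is
nondecreasing in $Q$.
\item[(b)] The solvable pairs form a convex set, on which $X_L(A,Q)$ is concave.
\item[(c)] Let $(A,Q)$ be solvable, $M>0$ and $2|A'-A|_M+|Q'-Q|_M\le t$. Then
$(A',Q'+tM)$ is solvable and $X_L(A',Q'+tM)\ge X_L(A,Q)$.
\item[(d)] For a solvable pair, $\rho(\Phi)\le1$. Moreover, $\rho(\Phi)<1$ if and
only if there is a strict subsolution.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $X_0=Q$ and $X_{k+1}=Q-A^*\widehat{X_k}^{-1}A$. By induction,
$X_k\ge X_{k+1}\ge Y$ for every subsolution $Y$. The limit is the required
solution.

(b) Inequality \eqref{lmi} is linear in $(A,Q,Y)$. Hence a convex combination of
maximal solutions is a subsolution for the same combination of pairs, and (a)
applies.

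(c) By \eqref{cong} we may take $M=I$. Let $a=\|A'-A\|$ and $Y=X_L(A,Q)$. Since
$Q'-Q+(t-a)I\ge aI$, we have
\[
  \begin{pmatrix}Q'-Q+(t-a)I&(A'-A)^*\\ A'-A&aI\end{pmatrix}\ge0 .
\]
Adding this to \eqref{lmi} shows that $Y+aI$ is a subsolution for $(A',Q'+tI)$.

(d) Let $Y$ be a strict subsolution and $G=X_L-Y\ge0$. By \eqref{id},
$G-\Phi(G)>0$. Thus $G>0$ and $\Phi(G)\le\theta G$ for some $\theta<1$, and the
positivity of $\Phi$ gives $\rho(\Phi)\le\theta$. Conversely, let $\rho(\Phi)<1$
and $H=\sum_{j\ge0}\Phi^j(I)$. For $Y=X_L-sH$ and $\Delta A=0$, the right side of
\eqref{id} is $-sI+O(s^2)$. So $Y$ is a strict subsolution for small $s>0$.

Finally, for any solvable pair and $t>0$, the matrix $X_L$ is a strict
subsolution for $(A,Q+tI)$. As $t\downarrow0$, the matrices $X_L(A,Q+tI)$
decrease to a solution of \eqref{eq1} that is at least $X_L$, hence to $X_L$.
Continuity of the spectral radius gives $\rho(\Phi)\le1$.
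\end{proof}

The next lemma is the key step. For $\kappa\ge1$ and $t\ge0$, define nonnegative
numbers $s_k=s_k(\kappa,t)$ by
\begin{equation}\label{rec}
  s_0=0,\qquad s_{k+1}^2=s_k^2+\kappa s_k+t .
\end{equation}
The subspaces used in the proof need not be invariant under the $C_i$. They are
spanned by eigenvectors of a single Lyapunov matrix, whose eigenvalues do not
enter the estimate. This is why the bound is uniform.

\begin{lem}\label{key}
Let $C$ be an $mn\times n$ matrix with $1+\|C\|^2\le\kappa$, and suppose that
$\Phi(Z)=C^*\widehat ZC$ has $\rho(\Phi)\le1$. If $t\ge0$ and
$Z,R\in\mathcal H^n$ satisfy
\[
  Z\ge0,\qquad Z^2\le R\le\Phi(Z)-Z+tI ,
\]
then $\tr R\le s_n(\kappa,t)^2$.
\end{lem}

\begin{proof}
We may assume $\rho(\Phi)<1$. Indeed, the general case follows by replacing
$\Phi$ with $\theta\Phi$ and $t$ with $t+(1-\theta)\|\Phi(Z)\|$, and letting
$\theta\uparrow1$.

The matrix $W=\sum_{j\ge0}(\Phi^*)^j(I)$ is positive definite, and
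$\Phi^*(W)\le W$. Fix an orthonormal basis $u_1,\dots,u_n$ of eigenvectors of
$W$. We prove by induction on $k$ that the orthogonal projection $P$ onto the
span of some $k$ of these vectors satisfies $\tr(PR)\le s_k^2$. The case $k=0$ is
trivial, and the case $k=n$ is the lemma.

Let $P$ be such a projection with $k<n$. Then
\begin{equation}\label{zp}
  \|ZP\|^2=\|PZ^2P\|\le\tr(PR)\le s_k^2 .
\end{equation}
Put
\[
  P'=I-P,\qquad V=\frac{P'WP'}{\tr(P'W)},\qquad B=\Phi^*(V)\ge0 .
\]
Since $P'$ commutes with $W$, we have $P'WP'\le W$, and so
$\Phi^*(P'WP')\le W$. Compressing this inequality by $P'$ gives $P'BP'\le V$.
Therefore $\mu=\tr(PB)$ and $\mu'=\tr(P'B)$ satisfy
\begin{equation}\label{mu}
  \mu'\le\tr V=1,\qquad \mu+\mu'=\tr(VC^*C)\le\|C\|^2 .
\end{equation}
From the hypothesis, together with $Z\ge0$ and $P'BP'\le V$, we get
\[
  \tr(VR)\le t+\tr\big((B-V)Z\big)\le t+\tr\big((B-P'BP')Z\big).
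\]
The matrix $B-P'BP'$ is the Hermitian part of $PB(P+2P')$. Hence, by the
Cauchy--Schwarz inequality, \eqref{zp} and \eqref{mu},
\begin{align*}
  \tr\big((B-P'BP')Z\big)
  &\le\|ZP\|\,\|PB^{1/2}\|_F\,\|B^{1/2}(P+2P')\|_F\\
  &\le s_k\sqrt{\mu(\mu+4\mu')}\le s_k(\mu+2\mu')\le\kappa s_k .
\end{align*}
Now $\tr(VR)$ is a convex combination of the numbers $u_j^*Ru_j$ with $Pu_j=0$.
So one of these vectors satisfies $u_j^*Ru_j\le t+\kappa s_k$. For it,
$\tr\big((P+u_ju_j^*)R\big)\le s_{k+1}^2$, which completes the induction.
\end{proof}

Define
\[
  \sigma(\kappa,t)=
  \begin{cases}
    s_n(\kappa,t), & m\ge2,\\[2pt]
    n\big(nt(2\kappa+t)^{n-1}\big)^{1/(2n)}, & m=1 .
  \end{cases}
\]
This function is continuous, nondecreasing in each argument, and zero at $t=0$.
It also satisfies
\begin{equation}\label{hom}
  \sigma(\lambda\kappa,\lambda t)\le\lambda\,\sigma(\kappa,t)\qquad(\lambda\ge1).
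\end{equation}
For $m=1$ this is clear. For $m\ge2$ it follows from
$s_n(\lambda\kappa,\lambda^2t)=\lambda s_n(\kappa,t)$.

\begin{lem}\label{shift}
Let $X_+$ be a positive definite solution of Eq.~\eqref{eq1} whose associated map
has spectral radius at most $1$, and let $Q\le\kappa X_+$. Then
\[
  X_L(A,Q+tX_+)\le e^{\sigma(\kappa,t)}X_+\qquad(t\ge0).
\]
\end{lem}

\begin{proof}
By \eqref{cong} we may assume $X_+=I$. Its map is then
$\Phi(Z)=A^*\widehat ZA$, and $1+\|A\|^2=\|Q\|\le\kappa$. Let $X=X_L(A,Q+tI)$, so
that $X\ge I$. We must show that $\log\|X\|\le\sigma(\kappa,t)$.

Let $m\ge2$ and $Z=I-X^{-1}\ge0$. The equation for $X$ can be written as
\begin{equation}\label{Zeq}
  X-I=\Phi(Z)+tI .
\end{equation}
Thus $R=X+X^{-1}-2I=ZXZ$ satisfies $Z^2\le R=\Phi(Z)-Z+tI$. By Lemma~\ref{key},
\[
  \log\|X\|\le2\sinh\big(\tfrac12\log\|X\|\big)=\|R\|^{1/2}\le s_n(\kappa,t).
\]

Let $m=1$. Here we use the connection with spectral factorization from
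\cite{ERR}. For $|z|=1$, put $T(z)=Q+zA+\bar zA^*$. Then
\[
  T(z)=(I+zA)^*(I+zA),\qquad T(z)+tI=(I+zX^{-1}A)^*X(I+zX^{-1}A).
\]
We have $\rho(A)\le1$ by assumption and $\rho(X^{-1}A)\le1$ by
Lemma~\ref{basic}(d). Let $\langle\cdot\rangle$ denote the mean over the unit
circle. Since $\langle\log|1+z\lambda|\rangle=0$ for $|\lambda|\le1$, we obtain
\begin{equation}\label{logdet}
  \langle\log\det T\rangle=0,\qquad \langle\log\det(T+tI)\rangle=\log\det X .
\end{equation}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let
$\eta=\sigma(\kappa,t)/n$. As $0\le T\le2\kappa I$,
\[
  \det(T+tI)\le\det T+nt(2\kappa+t)^{n-1}=\det T+\eta^{2n}
  \le\prod_{j=1}^n\big(|1+z\lambda_j|^2+\eta^2\big).
\]
For $w=e^{\eta/2}$ we have
\[
  |w+z\lambda_j/w|^2-|1+z\lambda_j|^2
  =w^2-1-|\lambda_j|^2(1-w^{-2})\ge(w-w^{-1})^2\ge\eta^2
\]
and $\langle\log|w+z\lambda_j/w|^2\rangle=\eta$. Consequently
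$\log\|X\|\le\log\det X\le n\eta$.
\end{proof}

The case $t=0$ proves the conjecture in \cite[Remark 2.5]{H}. For $m=1$ this
characterization is due to Engwerda et al.\ \cite{ERR}.

\begin{cor}\label{conj}
A positive definite solution $X_+$ of Eq.~\eqref{eq1} is maximal if and only if
$\rho\big(\sum_{i=1}^m(X_+^{-1}A_i)^T\otimes(X_+^{-1}A_i)^*\big)\le1$.
\end{cor}

We now turn to the perturbed equation
\begin{equation}\label{eq1p}
  \tilde X+\tilde A^*\widehat{\tilde X}^{-1}\tilde A=\tilde Q,\qquad
  \tilde A=A+\Delta A,\quad\tilde Q=Q+\Delta Q,\quad\Delta Q\in\mathcal H^n .
\end{equation}
If it is solvable, we write $\tilde X_L=X_L+\Delta X_L$ for its maximal solution.

\begin{lem}\label{path}
If Eqs.~\eqref{eq1} and \eqref{eq1p} are solvable, then
$X_\theta=X_L(A+\theta\Delta A,Q+\theta\Delta Q)$ exists and is continuous for
$0\le\theta\le1$.
\end{lem}

\begin{proof}
Existence follows from Lemma~\ref{basic}(b). Let $\theta\to\theta_0$.
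Lemma~\ref{basic}(c) with $M=X_{\theta_0}$ and Lemma~\ref{shift} give
$X_\theta\le(1+o(1))X_{\theta_0}$. Write $\theta=(1-\tau)\theta_0+\tau\theta_1$
with $\theta_1\in\{0,1\}$ and $\tau\downarrow0$. Concavity and $X_{\theta_1}>0$
give $X_\theta\ge(1-\tau)X_{\theta_0}$.
\end{proof}

From now on Eq.~\eqref{eq1} is assumed solvable, and we set
\begin{equation}\label{kd}
  \kappa=|Q|_{X_L}=\rho(X_L^{-1}Q),\qquad
  \delta=2|\Delta A|_{X_L}+|\Delta Q|_{X_L}.
\end{equation}
These numbers and the relative error $|\Delta X_L|_{X_L}$ are invariant under
\eqref{cong}. They satisfy
\[
  1\le\kappa\le\|X_L^{-1}\|\,\|Q\|,\qquad
  \delta\le\|X_L^{-1}\|\,(2\|\Delta A\|+\|\Delta Q\|).
\]
We consider two problems. \textit{How large can $|\Delta X_L|_{X_L}$ be for given
$\kappa$ and $\delta$, if nothing is assumed beyond solvability? For which
$\delta$ is Eq.~\eqref{eq1p} necessarily solvable?}

\section{Perturbation bounds}\label{s3}

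We first recall the result to be improved. Put
\[
  \xi=\|X_L^{-1}\|,\qquad a=\|\Delta A\|_U,\qquad q=\|\Delta Q\|_U,
\]
and $K_U=\min\{\theta_U\|C\|,\|C\|_U\}$, where
$\theta_U=\sup_{Z\ne0}\|\widehat Z\|_U/\|Z\|_U$.

\begin{thm}[{\cite[Theorem 3.2]{H}}]\label{old}
Let $\alpha=(K_U\|C\|)^{1/2}$, $\gamma=\|C\|$, and
\[
  b=1-\alpha^2+\xi q,\qquad c=q+2\gamma a+\xi a^2 .
\]
If $\alpha<1$ and $\xi(2a+q)<(1-\alpha)^2$, then $D=b^2-4\xi c>0$,
Eq.~\eqref{eq1p} is solvable, and
\[
  \|\Delta X_L\|_U\le S_{err}:=\frac{b-\sqrt D}{2\xi}.
\]
\end{thm}

Our main theorem has no counterpart of the hypothesis $\alpha<1$. Define
\[
  \omega(\delta)=
  \begin{cases}
    \kappa^{1-2^{1-n}}\,\delta^{2^{-n}}, & m\ge2,\\[2pt]
    2n\,(\kappa^{n-1}\delta)^{1/(2n)}, & m=1 .
  \end{cases}
\]

\begin{thm}\label{main}
Let Eqs.~\eqref{eq1} and \eqref{eq1p} be solvable, and let $\kappa$ and $\delta$
be given by \eqref{kd}. If $\omega=\omega(\delta)\le\frac14$, then
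\begin{equation}\label{mainb}
  \big\|X_L^{-1/2}\,\Delta X_L\,X_L^{-1/2}\big\|\le\frac{\omega}{1-2\omega}.
\end{equation}
Consequently, $\|\Delta X_L\|_U\le\frac{\omega}{1-2\omega}\|X_L\|_U$ for every
unitarily invariant norm.
\end{thm}

\begin{proof}
We may assume $X_L=I$ and $\delta>0$. Put
\[
  \sigma_0=\frac{\omega}{1-\omega}\le\frac13,\qquad
  x=\frac{\sigma_0}{1-\sigma_0}=\frac{\omega}{1-2\omega}\le\frac12 .
\]

First we show that
\begin{equation}\label{sig}
  \sigma(\kappa+\delta,\delta)\le\sigma_0 .
\end{equation}
If $m=1$, then $\omega\le\frac14$ forces $\delta\le\frac1{64}$, so
$2\kappa+3\delta\le3\kappa$. Since $n3^{n-1}\le4^n$, the left side of \eqref{sig}
is at most $\omega$.

If $m\ge2$, let $\omega_k=\kappa(\delta/\kappa^2)^{2^{-k}}$. From
$\omega_n=\omega<\kappa$ we get $\delta<\kappa^2$. Hence
\[
  \sqrt\delta=\omega_1\le\dots\le\omega_n=\omega,\qquad
  \kappa\omega_k=\omega_{k+1}^2,\qquad \omega_k\le\omega\,\omega_{k+1}
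  \quad(k<n).
\]
Let $v=1/(1-\omega)$ and $s_k=s_k(\kappa+\delta,\delta)$. Then $s_1=\omega_1$. If
$s_k\le v\omega_k$ for some $k$ with $1\le k<n$, then $s_k\le\frac13$ and
\begin{align*}
  s_{k+1}^2&=\kappa s_k+s_k^2+\delta(1+s_k)\le v\omega_{k+1}^2+3v^2\omega_k^2\\
  &\le(v+3v^2\omega^2)\,\omega_{k+1}^2\le(v+v^2\omega)\,\omega_{k+1}^2
   =v^2\omega_{k+1}^2 .
\end{align*}
By induction $s_n\le v\omega$, which is \eqref{sig}.

The upper estimate for $\tilde X_L$ now follows from Lemma~\ref{basic}(c) and
Lemma~\ref{shift}:
\[
  \tilde X_L\le X_L(A,Q+\delta I)\le e^{\sigma_0}I\le(1-\sigma_0)^{-1}I=(1+x)I .
\]

For the lower estimate we exchange the roles of the two equations along the
segment $A_\theta=A+\theta\Delta A$, $Q_\theta=Q+\theta\Delta Q$. Let
$\lambda=1/(1-x)$, and suppose that $\|\tilde X_L^{-1}\|\ge\lambda$. By
Lemma~\ref{path}, $\|X_\theta^{-1}\|=\lambda$ for some $\theta\in(0,1]$. For this
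$\theta$,
\[
  I\le\lambda X_\theta,\qquad
  Q_\theta\le(\kappa+\delta)I\le\lambda(\kappa+\delta)X_\theta .
\]
Apply Lemma~\ref{basic}(c), then Lemma~\ref{basic}(a), and then
Lemma~\ref{shift} with $X_+=X_\theta$. In view of \eqref{hom} and \eqref{sig},
this gives
\[
  I\le X_L(A_\theta,Q_\theta+\delta I)
   \le X_L(A_\theta,Q_\theta+\lambda\delta X_\theta)
   \le e^{\lambda\sigma_0}X_\theta .
\]
Thus $\log\lambda\le\lambda\sigma_0$. Since $\sigma_0=x/(1+x)$, this means that
$(1-x^2)\log\lambda\le x$. But for $0<x\le\frac12$,
\[
  \frac{1-x^2}{x}\log\frac1{1-x}>(1-x^2)\Big(1+\frac x2+\frac{x^2}3\Big)
  =1+x\Big(\frac12-\frac{2x}3-\frac{x^2}2-\frac{x^3}3\Big)\ge1 ,
\]
a contradiction. Hence $\tilde X_L\ge(1-x)I$, and \eqref{mainb} is proved.

In the original coordinates, \eqref{mainb} says that $\pm\Delta X_L\le xX_L$. In
an orthonormal eigenbasis of $\Delta X_L$, the modulus of each eigenvalue is
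therefore at most the corresponding diagonal entry of $xX_L$. Passing to the
diagonal does not increase a unitarily invariant norm, so the last assertion
follows.
\end{proof}

By Lemma~\ref{basic}(d), a critical equation becomes unsolvable under the
perturbation $\Delta Q=-tX_L$, however small $t>0$ is. So the solvability of
\eqref{eq1p} has to be assumed in Theorem~\ref{main}. For noncritical equations
it is automatic up to the radius
\[
  r=\sup\{t\ge0:\ (A,Q-tX_L)\text{ is solvable}\}\le\kappa ,
\]
and inside this radius the error is bounded linearly.

\begin{thm}\label{radius}
We have $r>0$ if and only if Eq.~\eqref{eq1} is not critical. If $\delta<r$, then
Eq.~\eqref{eq1p} is solvable and
\[
  |\Delta X_L|_{X_L}\le\frac{\delta}{r}\,\min\{1,\,4\omega(r)\}.
\]
For every $t>r$, some perturbation with $\delta=t$ is not solvable.
\end{thm}

\begin{proof}
The first assertion is Lemma~\ref{basic}(a),(d). For the last one, take
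$\Delta A=0$ and $\Delta Q=-tX_L$.

Let $0<\delta<t<r$ and $\tau=\delta/t$. The pair $(A,Q-tX_L)$ is solvable. By
Lemma~\ref{basic}(c), so are the two pairs
$(A\pm\tau^{-1}\Delta A,\,Q\pm\tau^{-1}\Delta Q)$. Let $X^\pm$ be their maximal
solutions. Concavity gives
\[
  \tilde X_L\ge(1-\tau)X_L+\tau X^+,\qquad (1+\tau)X_L\ge\tilde X_L+\tau X^- ,
\]
that is,
\[
  -\tau(X_L-X^+)\le\Delta X_L\le\tau(X_L-X^-).
\]
We always have $X_L-X^\pm\le X_L$. If $\omega(t)\le\frac14$, then
Theorem~\ref{main} also gives $X_L-X^\pm\le2\omega(t)X_L$. Hence
$|\Delta X_L|_{X_L}\le\tau\min\{1,4\omega(t)\}$, and we let $t\uparrow r$.
\end{proof}

A particular equation may admit a better exponent than the uniform one. Let $\nu$
be the order of the largest Jordan block of $\sum_iC_i^T\otimes C_i^*$ for the
eigenvalue $1$, with $\nu=0$ if $1$ is not an eigenvalue. Let $\Omega(t)$ be the
supremum of $|\Delta X_L|_{X_L}$ over all solvable perturbations with
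$\delta\le t$. The upper estimate below is a facial reduction argument in the
spirit of \cite{St}, in which $\nu$ bounds the number of steps.

\begin{thm}\label{index}
There are constants $c_1,c_2>0$, depending on $A$ and $Q$, such that
\[
  c_1\,t^{1/(\nu+1)}\le\Omega(t)\le c_2\,t^{2^{-\nu}}
\]
for all sufficiently small $t>0$. In particular, $\Omega(t)$ has the exact order
$\sqrt t$ if and only if $\nu=1$.
\end{thm}

\begin{proof}
Assume $X_L=I$. For $\lambda>1$ the resolvent
$(\lambda-\Phi)^{-1}=\sum_{j\ge0}\lambda^{-j-1}\Phi^j$ is a positive map. Its norm
is therefore $\|(\lambda-\Phi)^{-1}(I)\|$, and this norm has the exact order
$(\lambda-1)^{-\nu}$ as $\lambda\downarrow1$.

Let $G=X_L(A,Q+tI)-I$ and $d=\|G\|$. By \eqref{Zeq},
\[
  G=tI+\Phi\big(G(I+G)^{-1}\big)\ge tI+(1+d)^{-1}\Phi(G).
\]
Hence $d>0$ and $G\ge t\,(1+d-\Phi)^{-1}(I)$. Since $d\to0$ as $t\to0$, it follows
that $d^{\nu+1}/t$ is bounded below by a positive constant. This is the lower
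estimate.

Now take any solvable perturbation with $\delta\le t$, and put
$Z=I-\tilde X_L^{-1}$. All estimates below are uniform over these perturbations.
By Theorem~\ref{main}, $Z\to0$ as $t\to0$, and
$\frac12I\le\tilde X_L\le\frac32I$ for small $t$. As in the proof of
Lemma~\ref{shift}, Eq.~\eqref{eq1p} gives
\begin{equation}\label{res}
  Z\tilde X_LZ=\Phi(Z)-Z+O(t).
\end{equation}

Suppose that a subspace $\mathcal M_k$ is invariant under all $C_i$. Let $P_k$ be
the orthogonal projection onto it, and let $P_k'=I-P_k$. Since
$P_k'C_i=P_k'C_iP_k'$, the space $P_k'\mathcal H^nP_k'$ is invariant under $\Phi$.
Denote the restriction by $\Phi_k$, and let $\nu_k$ be the order of the pole of
its resolvent at $1$, with $\nu_k=0$ if there is no pole. We construct such
subspaces, independent of the perturbation, with
\[
  \nu_k\le\nu-k,\qquad \|ZP_k\|=O(t^{2^{-k}}),
\]
starting from $\mathcal M_0=\{0\}$. Given $\mathcal M_k$, put $Z_k=P_k'ZP_k'$.
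Since $\|Z-Z_k\|\le2\|ZP_k\|$, \eqref{res} yields
\begin{equation}\label{resk}
  Z\tilde X_LZ=\Phi_k(Z_k)-Z_k+O(t^{2^{-k}}).
\end{equation}

If $\nu_k\ge1$, let
\[
  W=\lim_{\lambda\downarrow1}(\lambda-1)^{\nu_k}(\lambda-\Phi_k^*)^{-1}(P_k').
\]
Then $W\ge0$ and $W=\Phi_k^*(W)=\sum_iP_k'C_iWC_i^*P_k'$. Therefore
$\mathcal M_{k+1}=\mathcal M_k\oplus\operatorname{range}W$ is invariant under all
$C_i$. Multiplying \eqref{resk} by $W$ and taking the trace, we get
$\|ZW^{1/2}\|_F^2=O(t^{2^{-k}})$, and so $\|ZP_{k+1}\|=O(t^{2^{-k-1}})$. Moreover,
$P_{k+1}'W=0$ implies
\[
  \tr\big((\lambda-\Phi_{k+1})^{-1}(P_{k+1}')\big)
  =\tr\big(P_{k+1}'(\lambda-\Phi_k^*)^{-1}(P_k')\big)
  =o\big((\lambda-1)^{-\nu_k}\big).
\]
By positivity, the left side bounds the norm of $(\lambda-\Phi_{k+1})^{-1}$. Hence
$\nu_{k+1}<\nu_k$.

After $k\le\nu$ steps we reach $\nu_k=0$, so that $1-\Phi_k$ is invertible. Then
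\eqref{resk} gives $\|Z\|=O(\|Z\|^2+t^{2^{-k}})$. As $Z\to0$, we conclude that
$\Delta X_L=\tilde X_LZ=O(t^{2^{-\nu}})$.
\end{proof}

Finally, we sharpen Theorem~\ref{old} in its own range and in its own norms. Let
Eq.~\eqref{eq1} be noncritical. Then $\mathcal L=1-\Phi$ has the positive inverse
$\sum_{j\ge0}\Phi^j$. Let $h$, $g$ and $p$ be the norms, with respect to
$\|\cdot\|_U$, of the real linear maps
\[
  Z\mapsto\mathcal L^{-1}(Z),\qquad Z\mapsto\mathcal L^{-1}(\Phi(Z)),\qquad
  E\mapsto\mathcal L^{-1}(C^*E+E^*C),
\]
where $Z\in\mathcal H^n$ and $E$ is $mn\times n$. The proof uses the majorant
technique of \cite{SX,KPPA}, applied to \eqref{id}.

\begin{thm}\label{regular}
Let Eq.~\eqref{eq1} be noncritical, and put
\[
  b_*=1+\xi hq,\qquad c_*=hq+pa+\xi ha^2,\qquad D_*=b_*^2-4\xi(1+g)c_* .
\]
\begin{enumerate}
\item[(a)] If $\xi hq<1$ and $D_*>0$, then Eq.~\eqref{eq1p} is solvable and
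\[
  \|\Delta X_L\|_U\le S_*:=\frac{b_*-\sqrt{D_*}}{2\xi(1+g)} .
\]
\item[(b)] The hypotheses of Theorem~\ref{old} imply noncriticality and the
hypotheses of (a), and then $S_*\le S_{err}$.
\item[(c)] For the spectral norm, $h=\|H\|$, where $H-C^*\widehat HC=I$. In this
norm Theorem~\ref{old} remains true with $\alpha=\gamma=\sqrt{1-1/h}$, which is
always less than $1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The polynomial $f(S)=\xi(1+g)S^2-b_*S+c_*$ vanishes at $S_*\ge0$. It is
negative on $(S_*,S_0]$, where $S_0=b_*/(2\xi(1+g))<1/\xi$. By \eqref{id}, a
matrix $Y=X_L+Z>0$ solves \eqref{eq1p} if and only if
\[
  Z=\Psi(Z):=\mathcal L^{-1}\big(\Delta Q-C^*\Delta A-(\Delta A)^*C
     -E^*\widehat Y^{-1}E\big),\qquad E=\Delta A-\widehat ZC .
\]
Let $\|Z\|_U\le S<1/\xi$. Then $Y\ge(\xi^{-1}-S)I>0$, so
$0\le E^*\widehat Y^{-1}E\le\xi(1-\xi S)^{-1}E^*E$. Also
\[
  E^*E=(\Delta A)^*\Delta A-C^*(\widehat Z\Delta A)-(\widehat Z\Delta A)^*C
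       +\Phi(Z^2).
\]
The map $\mathcal L^{-1}$ is positive, and $\|\cdot\|_U$ is monotone on positive
semidefinite matrices. Hence
\begin{equation}\label{maj}
  \|\Psi(Z)\|_U\le hq+pa+\frac{\xi(ha^2+paS+gS^2)}{1-\xi S}
  =S+\frac{f(S)}{1-\xi S}.
\end{equation}
Thus $\Psi$ maps the ball $\|Z\|_U\le S_*$ in $\mathcal H^n$ continuously into
itself. By Brouwer's theorem, Eq.~\eqref{eq1p} is solvable.

Estimate \eqref{maj} also holds, with the same $f$, for the perturbations
$(\theta\Delta A,\theta\Delta Q)$ with $0\le\theta\le1$. Therefore
$\|X_\theta-X_L\|_U$ never lies in $(S_*,S_0]$. By Lemma~\ref{path} this function
of $\theta$ is continuous, and it vanishes at $0$. So it is at most $S_*$ at
$\theta=1$.

(b), (c) Let $0\le\gamma\le\alpha<1$ be any numbers with
\begin{equation}\label{cmp}
  h\le\frac1{1-\alpha^2},\qquad 1+g\le\frac1{1-\alpha^2},\qquad
  p\le\frac{2\gamma}{1-\alpha^2},
\end{equation}
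and let $\xi(2a+q)<(1-\alpha)^2$. Form $b$, $c$, $D$ and $S_{err}$ from these
numbers as in Theorem~\ref{old}. Then $\xi hq<1$, $b>0$ and
$2-b>2(\alpha+\xi a)$, so
\[
  D=(2-b)^2-4(\alpha^2+2\xi\gamma a+\xi^2a^2)>0,\qquad
  0\le S_{err}<\frac b{2\xi}<\frac1\xi .
\]
For $0\le S\le1/\xi$, \eqref{cmp} gives
\[
  f(S)=-S+\xi(1+g)S^2+hq(1-\xi S)+pa+\xi ha^2\le\frac{\xi S^2-bS+c}{1-\alpha^2}.
\]
Hence $f(b/(2\xi))<0$ and $f(S_{err})\le0$. It follows that $D_*>0$ and
$S_*\le S_{err}$. It remains to verify \eqref{cmp} in the two cases.

In (b) we have $\gamma\le\alpha$ and
$\|\Phi(Z)\|_U\le\|C\|\,\|\widehat ZC\|_U\le\alpha^2\|Z\|_U$. So $\rho(\Phi)<1$,
and \eqref{cmp} follows from the series for $\mathcal L^{-1}$.

In (c), $H=\mathcal L^{-1}(I)\ge I$, and positivity gives $h=\|H\|$ and
$g=\|H-I\|=h-1$. If $\|E\|\le1$ and $\tau>0$, then
$\pm(C^*E+E^*C)\le\tau\Phi(I)+\tau^{-1}I$. Thus
$p\le\inf_{\tau>0}(\tau g+h/\tau)=2\sqrt{h(h-1)}$. This is \eqref{cmp} with
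$\alpha=\gamma=\sqrt{1-1/h}$.
\end{proof}

We close this section by locating the earlier bounds relative to these results.

\begin{rem}
The rescaled bound \cite[Theorem 3.5]{H} needs $\|\widehat PCP^{-1}\|<1$ for some
$P>0$. The bounds in \cite{YWF,HB} need
$\|Q^{-1}\|^2\sum_i\|A_i\|^2<\frac14$. Each of these conditions implies
$\rho(\Phi)<1$. The bound in \cite{KPPA} needs $\mathcal L$ to be invertible.
This also implies $\rho(\Phi)<1$, because the spectral radius of a positive map
is one of its eigenvalues. For the same reason a critical equation has $\nu\ge1$.
By Theorem~\ref{index}, it admits no bound that is linear in the perturbation.
\end{rem}

\section{Numerical examples}\label{s4}

The following examples can be evaluated from explicit formulas. In each of them
$\beta>0$, $n\ge2$, and $N$ is the $n\times n$ matrix with ones on the first
superdiagonal and zeros elsewhere. We take
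\[
  Q=I+A^*A,\qquad \Delta A=0,\qquad \Delta Q=\delta I\quad(\delta>0).
\]
The matrix $\sum_iA_i^T\otimes A_i^*$ will be triangular, with diagonal entries
$0$ or $1$. So $X_L=I$ by Corollary~\ref{conj}. By Lemma~\ref{basic}(a), the
perturbed equation is solvable and $\tilde X_L\ge I$.

The first example is modelled on the chain of scalar quadratic equations in
\cite{EKL}.

\begin{exam}\label{ex1}
Let $m\ge2$, $A_1=I$, $A_2=\beta N$, and $A_i=0$ for $i>2$.
\end{exam}

Here $\kappa=2+\beta^2$. Since $\Phi(Z)-Z=\beta^2N^*ZN$, we have $\nu=n$. The
iteration in the proof of Lemma~\ref{basic}(a) stays diagonal. Hence
$\Delta X_L=\mathrm{diag}(d_1,\dots,d_n)$, where $d_k\ge0$ and, with $d_0=0$,
\begin{equation}\label{chain}
  \frac{d_k^2}{1+d_k}=\delta+\beta^2\frac{d_{k-1}}{1+d_{k-1}} .
\end{equation}
As $\delta\to0$, we get $d_1\sim\sqrt\delta$ and $d_k\sim\beta\sqrt{d_{k-1}}$ for
$k\ge2$. Therefore
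\[
  \|\Delta X_L\|\sim(\kappa-2)^{1-2^{1-n}}\delta^{2^{-n}} .
\]
So the exponent $2^{-n}$ in Theorem~\ref{main} is optimal, and the upper estimate
in Theorem~\ref{index} is attained. The ratio of the bound \eqref{mainb} to the
true error tends to $(\kappa/(\kappa-2))^{1-2^{1-n}}$, which tends to $1$ as
$\kappa\to\infty$. Table~\ref{t1} illustrates this.

\begin{table}[h]
\centering
\caption{Example~\ref{ex1} with $n=2$ and $\kappa=100$}\label{t1}
\smallskip
\begin{tabular}{lccc}
\hline
 & $\delta=10^{-8}$ & $\delta=10^{-12}$ & $\delta=10^{-16}$\\ \hline
$\|\Delta X_L\|$ & $1.040\cdot10^{-1}$ & $9.949\cdot10^{-3}$ & $9.904\cdot10^{-4}$\\
bound \eqref{mainb} & $1.250\cdot10^{-1}$ & $1.020\cdot10^{-2}$ & $1.002\cdot10^{-3}$\\
ratio & $1.202$ & $1.026$ & $1.012$\\ \hline
\end{tabular}
\end{table}

The bound has the right order on the whole range $\omega\le\frac14$. There
$d_k\le\frac12$ by Theorem~\ref{main}. By \eqref{chain}, the numbers
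$z_k=d_k/(1+d_k)$ then satisfy $z_k^2\ge\frac23(\delta+\beta^2z_{k-1})$. With
$\omega_k$ as in the proof of Theorem~\ref{main}, induction gives
$z_k\ge\frac{2\beta^2}{3\kappa}\omega_k$. Thus
\begin{equation}\label{two}
  \frac23\Big(1-\frac2\kappa\Big)\omega\le\|\Delta X_L\|\le2\omega .
\end{equation}
In particular, for $\kappa\ge3$ the relative error at the threshold
$\omega=\frac14$ is already at least $\frac1{18}$, whatever the order $n$.

\begin{exam}\label{ex2}
Let $m=1$ and $A=I+\beta N$.
\end{exam}

Here $\kappa\le1+(1+\beta)^2$. For $|z|=1$, $z\ne-1$, the $(1,n)$ entry of
$(I+zA)^{-1}$ has modulus $\beta^{n-1}|1+z|^{-n}$. Put
$\eta=(\beta^{2n-2}\delta)^{1/(2n)}$, and write $z=-e^{\mathrm i\varphi}$, so that
$|1+z|\le|\varphi|$. For $\eta\le\pi$, \eqref{logdet} gives
\begin{align*}
  \log\det\tilde X_L=\big\langle\log\det(I+\delta T^{-1})\big\rangle
  &\ge\big\langle\log(1+\eta^{2n}|1+z|^{-2n})\big\rangle\\
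  &\ge\frac{2n}\pi\int_0^\eta\log\frac\eta\varphi\,d\varphi=\frac{2n}\pi\,\eta .
\end{align*}
Since $A$ is upper triangular, a principal submatrix of \eqref{lmi} shows that the
leading block of $\tilde X_L$ of order $n-1$ is a subsolution of the same
perturbed equation of order $n-1$. By Lemma~\ref{shift}, this block equals
$I+O(\delta^{1/(2n-2)})=I+o(\eta)$. By Cauchy interlacing, all eigenvalues of
$\tilde X_L$ except the largest are $1+o(\eta)$. Hence
\[
  \|\Delta X_L\|\ge\log\|\tilde X_L\|
  \ge\Big(\frac{2n}\pi-o(1)\Big)(\beta^{2n-2}\delta)^{1/(2n)}\qquad(\delta\to0).
\]
So the exponent $1/(2n)$ is optimal. As $\delta\to0$, the upper limit of the ratio
of \eqref{mainb} to the true error is at most
$\pi(\kappa/\beta^2)^{(n-1)/(2n)}$, which tends to $\pi$ as $\beta\to\infty$. The
factor $n$ and the power of $\kappa$ in $\omega$ are therefore also necessary.

\begin{exam}\label{ex3}
Let $m=1$, $n=2$ and $A=\beta N$, and use the spectral norm.
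\end{exam}

This equation is noncritical, with $h=1+\beta^2$, and
$\|\Delta X_L\|=\delta+\beta^2\delta/(1+\delta)$. For every $\beta$ we have
$S_*\sim(1+\beta^2)\delta\sim\|\Delta X_L\|$ as $\delta\to0$. The bound of
Theorem~\ref{old} exists only for $\beta<1$, and then
$S_{err}\sim\delta/(1-\beta^2)$. Thus $S_{err}/S_*$ can be arbitrarily large.

\section{Concluding remarks}\label{s5}

Theorem~\ref{main} and \eqref{two} determine the worst relative error over all
solvable equations and solvable perturbations with given $\kappa$ and $\delta$.
For $m\ge2$, $n\ge2$, $\kappa\ge3$ and $\omega\le\frac14$, this error equals
$\kappa^{1-2^{1-n}}\delta^{2^{-n}}$ up to absolute constants. For $m=1$ the
optimal exponent is $1/(2n)$, so for large $n$ a second term in the equation makes
the worst case far more sensitive. For noncritical equations and small
perturbations, the linear bounds of Theorems~\ref{radius} and \ref{regular} are
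preferable. In the spectral norm, the latter needs only one linear matrix equation
and no choice of a scaling matrix.

Two questions are not settled here. The first is the exact exponent of a given
equation with $\nu\ge2$, which Theorem~\ref{index} places between $2^{-\nu}$ and
$1/(\nu+1)$. The second is the best leading constant for $m=1$, which
Example~\ref{ex2} determines for large $\kappa$ only within a factor of $\pi$.

\end{document}
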